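# Sequential Inverse Problems with Unobserved Operators: Efficient Estimation and Effective Resistance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal is often recorded many times, each time through a different blur that is never measured. We study sequences of inverse problems whose forward operators are random, share their eigenvectors, and are unobserved. Regard the eigenvectors as the nodes of an electrical network, with conductances given by the squared correlations within one observation. For symmetric, well-conditioned Gaussian models, we show that the minimax error in the relative phase of two signal coefficients is of the order of their effective resistance divided by the sample size, and we find its exact constant. A one-pass, polynomial-time estimator with no free tuning parameters attains this constant once the sample size exceeds the largest resistance by a polylogarithmic factor. Below the largest resistance, no estimator recovers all the phases. The network may be any connected one, and no spectral gap is needed. For multi-frame blind deconvolution this gives an explicit formula for the minimax risk in every dimension.

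## 1. Introduction

Many instruments record one signal repeatedly through a medium that keeps changing. A telescope takes short exposures through moving air, a radio receiver sees a fading channel, and an array of seismometers hears one source along many scattering paths. Each record, or *frame*, poses its own inverse problem, and the operator that defines it is seldom available.

Homrighausen and Genovese (2012) describe such data by

$$Y_t=K_t\theta+\varepsilon W_t,\qquad t=1,\dots,n, \tag{1}$$

where $\theta$ has $p$ coordinates, $W_t$ is white noise, and the operators $K_t=\Psi D_t\Psi^*$ share a unitary eigenbasis $\Psi$. They construct an estimator that needs no tuning and can be updated frame by frame. They also show that averaging the frames wastes information, and they allow the eigenvalues to be random. Although they note that the operators are unknown in practice, their estimator takes every $D_t$ as an input.

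We keep their random eigenvalue model and withhold the $D_t$. Only the covariance of the eigenvalues is known. Their mean is zero, as it essentially is beyond the seeing limit of a telescope, so the average frame tends to zero whatever the signal. The moduli of $\beta=\Psi^*\theta$ can still be read from the average power (Labeyrie, 1970). The difficulty lies in the phases.

Knox and Thompson (1974) observed that correlations between nearby frequencies reveal phase differences, which can then be summed. Fried (1977) studied how errors accumulate when such differences are fitted by linear least squares. In multichannel blind deconvolution there are identifiability theorems (Xu et al., 1995; Li, Lee and Bresler, 2015) and Cramér–Rao bounds (de Carvalho and Slock, 2017). The information matrix used below also appears in radar interferometry (Monti Guarnieri and Tebaldini, 2008). Classical theory guarantees that such bounds are attained as $n\to\infty$ with $p$ fixed, whereas an image has far more pixels than there are frames. Finite-sample guarantees have used additional structure, such as random subspaces (Lee, Krahmer and Romberg, 2017) or sparsity (Li and Bresler, 2018).

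The closest theory concerns phase synchronization, in which phase differences are observed with independent errors on the edges of a graph (Singer, 2011). Boumal et al. (2014) express the Cramér–Rao bound through the graph Laplacian. Sharp upper bounds are known for complete and Erdős–Rényi graphs (Zhong and Boumal, 2018; Gao and Zhang, 2021). Abbe et al. (2018) point out that perturbation arguments in this area rest on a spectral gap, and they treat weak recovery on grids by methods specific to grids. The graphs that arise from (1) can have a gap polynomially small in $p$, most of their edges can be far below the noise level, and the errors on different edges are dependent.

Our aim is to determine how accurately $\theta$ can be estimated without the operators, and how many frames this takes. We show that the Cramér–Rao bound is attained, for every network, as soon as it is uniformly smaller than an inverse power of $\log(np)$. The estimator (i) leaves no choices to the user and (ii) reads each frame once.

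**Example (Random blur).** Let each frame be a convolution with a fresh Gaussian kernel spread over a fixed fraction of the field. If the kernels are known, the risk is of order $1/n$. If they are unobserved and their variance profile is smooth, the minimax risk is of order $N/n$ for a signal of length $N$ and $(\log N)/n$ for an $N\times N$ image. If the profile is a box, these orders fall to $(\log N)/n$ and $1/n$. In the last three cases, a polylogarithmic number of frames is enough for the rate to hold.

Section 2 states the results and defines the estimator. Section 3 treats computation and two variants of the model, and Section 4 works out the example. The proofs are in the appendices.

*Notation.* For a vector $f$, let $\nabla f$ be the matrix $(f_u-f_v)_{u,v}$. In matrix products, $f$ stands for $\operatorname{diag}(f)$, and $[f,A]=fA-Af$. The entrywise product is $\circ$, functions of $\nabla f$ act entrywise, and $\mathbf 1$ is the matrix of ones. A correlation matrix is a Hermitian positive semidefinite matrix with unit diagonal.

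## 2. Methodology and main results

Let $\theta\in\mathbb C^p$ with $p\ge2$. Put $X_t=\Psi^*Y_t$, and write $\beta_u=b_uz_u$ with $b_u>0$ and $|z_u|=1$. Let $\Sigma$ be the covariance matrix of the diagonal of $D_t$, and define

$$s_u=\Sigma_{uu}b_u^2+\varepsilon^2,\qquad \rho_u=1-\varepsilon^2/s_u,\qquad \rho_*=\min_u\rho_u .$$

Thus $\rho_u$ is the fraction of the variance of $X_{tu}$ that is due to the signal. The standardized frame $\xi=(\bar z_uX_{1u}/\sqrt{s_u})_u$ has covariance $\Gamma$, where

$$\Gamma_{uu}=1,\qquad \Gamma_{uv}=\sqrt{\rho_u\rho_v}\,\frac{\Sigma_{uv}}{\sqrt{\Sigma_{uu}\Sigma_{vv}}}\quad(u\ne v). \tag{2}$$

We assume the following.

- **(A1)** The $D_t$ are i.i.d., centered and unobserved. The $W_t$ are standard circular complex normal vectors, independent of each other and of the $D_t$. The quantities $\Psi$, $\Sigma$ and $\varepsilon>0$ are known, and every $\Sigma_{uu}$ is positive.
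- **(A2)** $D_1$ has the same law as its complex conjugate. In particular, $\Gamma$ is real.
- **(A3)** The eigenvalues of $\Gamma$ lie in $[1/\kappa,\kappa]$, and $\xi$ is a $\kappa$-Lipschitz function of a standard normal vector.
- **(A4)** The graph with edges $\{u\neq v:\Sigma_{uv}\ne0\}$ is connected.

For lower bounds and exact constants we add:

- **(G)** The diagonal of $D_1$ is circular complex normal.

Under (G), assumption (A2) says only that $\Sigma$ is real, the second half of (A3) follows from the first, and (A4) is necessary for identifiability. We assume no sparsity, decay or stationarity of $\Sigma$. Under (G), a common rotation of all the $z_u$ cannot be detected, so we estimate the products $z_u\bar z_v$.

### 2.1 Overview and main results

For $f\in\mathbb R^p$, define

$$\mathcal E(f)=\sum_{u,v}\Gamma_{uv}^2(f_u-f_v)^2=\|[f,\Gamma]\|_F^2,$$

$$\mathcal I(f)=\|\Gamma^{-1/2}[f,\Gamma]\Gamma^{-1/2}\|_F^2=-\sum_{u,v}\Gamma_{uv}(\Gamma^{-1})_{uv}(f_u-f_v)^2 .$$

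The last equality follows from $[f,\Gamma^{-1}]=-\Gamma^{-1}[f,\Gamma]\Gamma^{-1}$. Under (G), $\mathcal I(f)$ is the Fisher information in one frame for moving the phases in the direction $f$. With suprema over nonconstant $f$, set

$$R_{uv}=\sup_f\frac{(f_u-f_v)^2}{\mathcal E(f)},\qquad V_{uv}=\sup_f\frac{(f_u-f_v)^2}{\mathcal I(f)},$$

and let $R_*$ and $V_*$ be the maxima over $u,v$.

The number $R_{uv}$ is the effective resistance between $u$ and $v$ in the network with conductances $2\Gamma_{uv}^2$. The number $V_{uv}$ is the one-frame Cramér–Rao bound. By (A3), and by taking $f$ to be the indicator of $u$,

$$\kappa^{-2}R_{uv}\le V_{uv}\le\kappa^2R_{uv},\qquad R_{uv}\ge 1/(2\kappa)\quad(u\ne v). \tag{3}$$

The lower bound is a standard information inequality.

**Theorem 1.** *Assume (A1)–(A4) and (G). For every $n$, every $u,v$ and every estimator $T$, even one that knows $b$,*

$$\sup_z\mathbb E|T-z_u\bar z_v|^2\ge\frac{V_{uv}}{n+V_{uv}} .$$

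Our main result is that this bound is attained by the estimator $\hat z$ of Section 2.3, which uses neither $b$ nor $\kappa$.

**Theorem 2.** *Assume (A1)–(A4). There is a constant $C_0$, depending only on $\kappa$, such that if*

$$n\ge C_0\,(R_*+\rho_*^{-2})\log^7(np), \tag{4}$$

*then for all $z$, $u$ and $v$,*

$$\mathbb E|\hat z_u\bar{\hat z}_v-z_u\bar z_v|^2\le C_0\frac{R_{uv}}n .$$

*If (G) also holds, then*

$$\mathbb E|\hat z_u\bar{\hat z}_v-z_u\bar z_v|^2\le\Big(1+\frac{C_0}{\log(np)}\Big)\frac{V_{uv}}n .$$

Under (G), and with $\rho_*$ bounded below, condition (4) is necessary up to its logarithmic factor. Indeed, if $n\le R_*$, then Theorem 1 gives a pair with minimax risk at least $1/(1+\kappa^2)$.

For the whole signal we use the loss

$$\ell(\hat\theta,\theta)=1-\frac{|\hat\theta^*\theta|^2}{\|\hat\theta\|^2\|\theta\|^2},\qquad \ell(0,\theta)=1,$$

which is the squared sine of the angle between $\hat\theta$ and $\theta$. Our estimator is

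$$\hat\theta_n=\Psi(\hat b_u\hat z_u)_u,\qquad \hat b_u^2=\Big(\frac1n\sum_t|X_{tu}|^2-\varepsilon^2\Big)_+\Big/\Sigma_{uu}.$$

Let $\pi_u=b_u^2/\|b\|^2$ and $G(b)=\frac12\sum_{u,v}\pi_u\pi_vV_{uv}$.

**Corollary 3.** *Assume (A1)–(A4) and (G). Every estimator satisfies $\sup_z\mathbb E\,\ell\ge G(b)/(n+V_*)$. Under (4),*

$$\mathbb E\,\ell(\hat\theta_n,\theta)\le\frac1n\left(\sqrt{\Big(1+\frac{C_0}{\log(np)}\Big)G(b)}+\frac1{\rho_*}\right)^2 .$$

### 2.2 Random convolutions

Index the pixels by $x\in(\mathbb Z/N\mathbb Z)^d$, so that $p=N^d$. Let $K_t$ be convolution with a kernel whose entries are independent, centered, circular complex normal variables with variances $\lambda(x)/p$. Suppose that the *profile* $\lambda$ is even, has no nonzero period, is at most $B$, and has mean $\bar\lambda\ge1/B$. Define

$$I(x)=\frac1p\sum_y\frac{(\lambda(y+x)-\lambda(y))^2}{(\lambda(y+x)+\varepsilon^2)(\lambda(y)+\varepsilon^2)},\qquad G=\frac1p\sum_{x\ne0}\frac1{I(x)} . \tag{5}$$

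Let $\Theta$ be the set of signals whose unitary Fourier coefficients satisfy $1\le|\beta_u|\le B$.

**Theorem 4.** *For every $n$,*

$$\inf_{\hat\theta}\sup_{\theta\in\Theta}\mathbb E\,\ell(\hat\theta,\theta)\ge\frac G{n+8G}.$$

*There is a constant $C_1$, depending only on $B$ and $\varepsilon$, such that $n\ge C_1G\log^7(np)$ implies*

$$\sup_{\theta\in\Theta}\mathbb E\,\ell(\hat\theta_n,\theta)\le\Big(1+\frac{C_1}{\log(np)}+\frac{C_1}{\sqrt G}\Big)\frac Gn .$$

The proof shows that $G$ is bounded away from zero. In this range of $n$ the minimax risk is therefore always of order $G/n$, and it is $(1+o(1))G/n$ when $G\to\infty$.

With observed kernels, the sufficient statistic of Homrighausen and Genovese has mean squared error $\varepsilon^2/((n-1)\bar\lambda)$ per coordinate. Up to constants, then, $G$ is the factor lost by not observing the blur. It is large when the profile is hard to tell from its own translates.

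### 2.3 Networks, estimators, and tuning parameter selection

All parameters are fixed by $n$ and $p$:

$$q=\lceil\log(np)\rceil,\qquad\delta=1/q,\qquad J=10q,\qquad m=\lfloor n/q^2\rfloor .$$

If any step below is undefined, the estimator returns $\hat z\equiv1$.

**Step 1: the network.** Let $\hat s_u$ be the mean of $|X_{tu}|^2$ over the first $m$ frames. Put $\hat\rho_u=1-\varepsilon^2/\hat s_u$, which is required to be positive. Define $\hat\Gamma$ by (2) with $\hat\rho$ in place of $\rho$. Replace all later frames by $\tilde X_{tu}=X_{tu}/\sqrt{\hat s_u}$.

Let $\mathcal H$ be the real vector space of Hermitian matrices restricted to the edges, with inner product

$$\langle F,F'\rangle=\sum_{u\ne v}\hat\Gamma_{uv}^2F_{uv}\overline{F'_{uv}}$$

and norm $\|\cdot\|$. Let $\mathcal V=\{f\in\mathbb R^p:f_1=0\}$, with norm $\|f\|_{\mathcal V}=\|i\nabla f\|$.

**Step 2: the pilot.** Start from the identity matrix $Q_0$. For $k=0,\dots,J-1$, let $S_k$ be the mean of $\tilde X_t\tilde X_t^*$ over $m$ new frames, and put $(M_k)_{uv}=(S_k)_{uv}/\hat\Gamma_{uv}$ on the edges. Compute

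$$\psi_k=\operatorname*{argmin}_{\psi\in\mathcal V,\ \|\psi\|_\infty\le\delta}\|M_k\circ\bar Q_k-i\nabla\psi\|, \tag{6}$$

$$Q_{k+1}\in\operatorname*{argmax}_{Q\text{ a correlation matrix}}\big\langle(M_k-iQ_k\circ\nabla\psi_k)\circ e^{i\nabla\psi_k},\,Q\big\rangle . \tag{7}$$

The pilot estimate is $\tilde z_u=(Q_J)_{u1}/|(Q_J)_{u1}|$.

**Step 3: scoring.** Let $S$ be the mean of $\tilde X_t\tilde X_t^*$ over the remaining frames. Let $\hat{\mathcal I}(\cdot,\cdot)$ be the bilinear form of $\mathcal I$ computed from $\hat\Gamma$. For a vector $w$ with unimodular entries, put

$$L_w(f)=-\sum_{x,y}(\hat\Gamma^{-1})_{xy}(f_x-f_y)\operatorname{Im}(\bar w_xS_{xy}w_y).$$

Find $h\in\mathcal V$ such that $\hat{\mathcal I}(h,f)=L_{\tilde z}(f)$ for all $f\in\mathcal V$, and return $\hat z_u=\tilde z_ue^{ih_u}$.

Step 3 is the classical one-step estimator. The relaxation to correlation matrices follows Singer (2011), and taking new data in each iteration is a familiar device (Netrapalli, Jain and Sanghavi, 2013).

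The new ingredient is the correction in (7). Near the truth it leaves the signal unchanged to first order, but it rotates the noise together with the estimate. Seen from the updated estimate, the noise is then the original noise with its gradient component removed. We show that this remainder is controlled by $R_*$, whatever the spectral gap. The iterates therefore merge geometrically with those of a local iteration started at the true phases.

## 3. Computational concerns and alternate models

### 3.1 Computations

The estimator makes one pass, with $n$ known in advance, and stores $O(p^2)$ numbers. Step 2 solves $O(\log(np))$ convex quadratic programs and semidefinite programs. Solving them to additive error $\eta$ adds $O(\sqrt\eta)$ to the conclusion of Lemma 7. Hence $\eta=(np)^{-20}$ suffices, and the running time is polynomial.

Steps 1 and 2 use at most a fraction $11/q$ of the frames. After that, each frame only updates the $p$ coefficients of $L_{\tilde z}$ and the $p$ running powers.

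### 3.2 Real frames and nonzero means

The first bound in Theorem 2 uses only that $\xi$ is centered, is invariant in law under conjugation, and satisfies (2), (A3) and (A4). These properties hold in Section 2.2 when the signal, the Gaussian kernels and the noise are all real. The risk in that model is thus also $O(G/n)$.

For odd $N$, the lower bound carries over as well. Run its proof over odd phase vectors, for which the information is $\mathcal I/2$. Half of the Fourier modes remain and each counts twice, so $G$ is unchanged and $V_*$ at most doubles. The result is $G/(n+16G)$.

If the $D_t$ have a nonzero mean, the upper bounds can be applied to the differences $(Y_{2t}-Y_{2t-1})/\sqrt2$, whose operators are centered.

## 4. Supporting examples

We evaluate (5) as $N\to\infty$, with $d$ and $\varepsilon$ fixed, for $\lambda(x)=\lambda_0(x/N)$. In both cases below, $I(x)$ is bounded away from zero when $x/N$ is.

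First let $\lambda_0\ge 0$ be an even $C^2$ function on the unit torus with no nonzero period. Let $H$ be the Gram matrix, in $L^2$, of the partial derivatives of $\log(\lambda_0+\varepsilon^2)$. Then $H$ is positive definite, and Taylor's formula gives

$$I(x)=N^{-2}x^\top Hx\,\big(1+O(|x|/N)\big).$$

Next let $\lambda_0$ be the indicator of $[-\alpha,\alpha]^d$ with $0<\alpha<1/2$. This is the finite impulse response model. Now $\varepsilon^2(1+\varepsilon^2)I(x)$ is the fraction of pixels in the symmetric difference of the box and its translate. That fraction is of order $|x|/N$, and it equals $2|x|/N$ when $d=1$ and $|x|/N$ is small.

Summing over $x$ gives the following values of $G$.

| | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| Smooth profile | $\sim\pi^2N/(3H)$ | $\sim2\pi\log N/\sqrt{\det H}$ | $\asymp1$ |
| Box profile | $\sim\varepsilon^2(1+\varepsilon^2)\log N$ | $\asymp1$ | $\asymp1$ |

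The one-dimensional box shows why weak edges matter. The edges between neighboring frequencies, used in the Knox–Thompson recursion, form a cycle with resistance of order $N$. The long edges reduce this to order $\log N$. With polylogarithmically many frames almost none of the long edges is detectable by itself, yet $\hat\theta_n$ uses them with full efficiency.

## 5. Discussion

One electrical network determines both the minimax error of blind sequential estimation and, up to logarithms, the number of frames at which that error becomes attainable. Within the same logarithmic factor, computation imposes no additional cost.

The results have several limits. We have not optimized the constants or the exponent in (4), and we do not know whether $n\gg R_*$ always suffices. The constants depend on $\kappa$, so the bounds are not uniform over blurs that occupy a vanishing fraction of the field. The covariance $\Sigma$ must be known, and (A2) is used to exclude accumulating bias. Finally, the lower bounds concern Gaussian operators. For other laws, higher-order statistics such as the bispectrum (Lohmann, Weigelt and Wirnitzer, 1983) may improve on the resistance bound.

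## Appendix A

This appendix deduces Theorem 4 from Corollary 3.

*Proof of Theorem 4.* Here $\Psi$ is the Fourier basis and

$$\Sigma_{uv}=\frac1p\sum_x\lambda(x)e^{-2\pi i(u-v)\cdot x/N}.$$

This matrix is real, has diagonal entries $\bar\lambda$, and has eigenvalues $\lambda(x)$. On $\Theta$ we therefore have

$$\frac{\varepsilon^2}{B^3+\varepsilon^2}\preceq\Gamma\preceq B^2+1,\qquad \rho_*\ge\frac1{1+B\varepsilon^2}.$$

Suppose first that $b\equiv1$. The form $\mathcal I$ is translation invariant, so its Hermitian extension is diagonalized by the characters $f_u=p^{-1/2}e^{2\pi iu\cdot x/N}$. In the pixel basis, $\Gamma$ is a multiple of $\operatorname{diag}(\lambda+\varepsilon^2)$, and $\operatorname{diag}(f)$ is $p^{-1/2}$ times a shift by $\pm x$. The corresponding eigenvalue of $\mathcal I$ is thus $I(x)$. It is positive for $x\ne0$, which gives (A4). Moreover,

$$V_{uv}=\frac1p\sum_{x\ne0}\frac{2-2\cos(2\pi(u-v)\cdot x/N)}{I(x)} .$$

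For any probability vector $(\pi_u)$ with characteristic function $\hat\pi$, it follows that

$$\frac12\sum_{u,v}\pi_u\pi_vV_{uv}=\frac1p\sum_{x\ne0}\frac{1-|\hat\pi(x)|^2}{I(x)}\le G, \tag{8}$$

with equality for the uniform vector. Averaging $V_{uv}\le2V_{uw}+2V_{wv}$ over $w$ gives $V_*\le8G$. Corollary 3 now gives the lower bound, and (3) shows that $G$ is bounded away from zero.

For general $b\ge1$, divide $X_{tu}$ by $b_u$ and add independent noise of variance $\varepsilon^2(1-b_u^{-2})$. This produces the experiment with $b\equiv1$ and cannot increase the Fisher information. Each $V_{uv}$ is therefore largest at $b\equiv1$. Hence $G(b)\le G$ by (8), and $R_*\le8\kappa^2G$. The upper bound follows from Corollary 3. ∎

## Appendix B

*Proof of Theorem 1.* Give $z$ the uniform prior. Let $T$ be the posterior mean of $z_u\bar z_v$, and put $r=\mathbb E|T|^2$. The Bayes risk is $1-r$.

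Multiplying every $X_t$ by a unimodular diagonal matrix $w$ multiplies $T$ by $w_u\bar w_v$. So the law of $T\bar z_uz_v$ given $z$ does not depend on $z$. Its mean and its second absolute moment both equal $r$. Apply the Cramér–Rao inequality to $\operatorname{Im}T$ along $z=e^{i\alpha f}$ at $\alpha=0$:

$$r^2(f_u-f_v)^2\le n\mathcal I(f)\,\mathbb E_{z\equiv1}(\operatorname{Im}T)^2\le n\mathcal I(f)(r-r^2).$$

Optimizing over $f$ gives $r\le n/(n+V_{uv})$. ∎

### Conventions for the upper bound

Below, $C$ and $c$ are positive constants that depend on $\kappa$ but not on $C_0$. We take $C_0$ large, which also makes $q$ large. Write $\mathbb E_q[Z]=(\mathbb EZ^q)^{1/q}$. Condition (4) gives

$$m\ge cC_0(R_*+\rho_*^{-2})q^5,\qquad\mu:=q\sqrt{R_*/m}\le CC_0^{-1/2}\delta .$$

By Markov's inequality, for nonnegative $Z$ and large $C_0$,

$$\mathbb E_q[Z]\le C\mu\quad\Longrightarrow\quad\mathbb P(Z>\delta/2)\le(np)^{-10}. \tag{9}$$

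We use two published inequalities, in which $g$ and $g'$ are independent standard normal vectors.

**Noncommutative Khintchine inequality** (Lust-Piquard and Pisier, 1991; Buchholz, 2001). For matrices $A_j$ with both dimensions at most $(np)^3$,

$$\mathbb E_q\Big\|\sum_jg_jA_j\Big\|_{op}\le C\sqrt q\,\max\Big(\Big\|\sum_jA_jA_j^*\Big\|_{op},\Big\|\sum_jA_j^*A_j\Big\|_{op}\Big)^{1/2}. \tag{10}$$

**Maurey–Pisier inequality** (Pisier, 1986). For an integrable, locally Lipschitz map $F$ and a seminorm $|\cdot|$,

$$\mathbb E_q|F(g)-\mathbb EF(g)|\le\tfrac\pi2\,\mathbb E_q|DF(g)g'|. \tag{11}$$

Increasing the covariance of a centered normal vector increases the moments of every seminorm. So if $F$ takes values in a Euclidean space with standard normal vector $g''$, then

$$\mathbb E_q|F-\mathbb EF|\le\tfrac\pi2\,\mathbb E_q\|DF\|_{op}\cdot\mathbb E_q|g''|. \tag{12}$$

The first lemma iterates (10), as in Haagerup and Pisier (1993).

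**Lemma 5.** *Let $\xi_1,\dots,\xi_m\in\mathbb C^p$ be centered, $C$-Lipschitz functions of independent standard normal vectors, and let $S=m^{-1}\sum_t\xi_t\xi_t^*$. Let $A_{uv}$ be matrices with dimensions at most $p$. Suppose that $\sum A_{uv}A_{uv}^*$ and $\sum A_{uv}^*A_{uv}$ have norm at most $\sigma^2$, and that the block matrices $(A_{uv})_{u,v}$ and $(A_{vu})_{u,v}$ have norm at most $\omega$. Then*

$$\mathbb E_q\Big\|\sum_{u,v}(S-\mathbb ES)_{uv}A_{uv}\Big\|_{op}\le Cq\Big(\frac\sigma{\sqrt m}+\frac\omega m\Big).$$

*Proof.* By (11), it suffices to bound $m^{-1}\sum_{t,u,v}\dot\xi_{tu}\bar\xi_{tv}A_{uv}$ and the analogous sum with the dot on the second factor. Here $\dot\xi$ is conditionally normal with bounded covariance, so we may replace it by an independent standard normal vector. Given that vector, the norm is a seminorm of $(\xi_t)$, and (12) replaces $(\xi_t)$ by a standard normal vector too.

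After separating real and imaginary parts, we are left with $m^{-1}\sum g_{tu}g'_{tv}A_{uv}$. Applying (10) in $g$ gives $C\sqrt q/m$ times the larger of the norms of the block row and the block column whose blocks are $\sum_vg'_{tv}A_{uv}$, indexed by $(t,u)$. Apply (10) in $g'$ to each of these. The two quantities in the maximum are at most $m\sigma^2$ and $\omega^2$. ∎

### The estimated network

Each step of the estimator is equivariant under changes of the phases, and our arguments hold for any measurable choice of maximizer in (7). We may therefore take $z\equiv1$.

By Bernstein's inequality, $\max_u|\hat s_u/s_u-1|\le\rho_*\delta^2$ except with probability $2pe^{-cm\rho_*^2\delta^4}\le(np)^{-10}$. We condition on Step 1 and assume that this event holds.

Then $\gamma_u=(\hat\rho_u/\rho_u)^{1/2}=1+O(\delta^2)$. Since $\hat\Gamma-\mathrm{Id}=\gamma(\Gamma-\mathrm{Id})\gamma$ and $[f,\hat\Gamma]=\gamma[f,\Gamma]\gamma$, we have the following facts.

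- Both $\hat\Gamma$ and the covariance of $\tilde X_t$ are within $C\delta^2$ of $\Gamma$ in operator norm.
- The forms $\|\cdot\|_{\mathcal V}^2$ and $\hat{\mathcal I}$ agree with $\mathcal E$ and $\mathcal I$ up to factors $1+O(\delta^2)$.
- The matrix $a=\mathbb EM_k$ is real, and $|a_{uv}-1|\le C\delta^2$ on the edges.

Fix an orthonormal basis $(\zeta^j)$ of $\mathcal V$. By the definition of resistance,

$$\sum_j(\zeta^j_u)^2\le2R_*\quad\text{for all }u,\qquad\text{so that}\quad\|f\|_\infty^2\le2R_*\|f\|_{\mathcal V}^2 . \tag{13}$$

### Removing gradients

Define $\Pi:\mathcal H\to\mathcal V$ by requiring that $i\nabla\Pi F$ be the orthogonal projection of $F$ onto $\{i\nabla f:f\in\mathcal V\}$. Put $F^\perp=F-i\nabla\Pi F$. The map $\Pi$ has norm one and vanishes on real matrices.

For real vectors $f$ and $g$, define

$$\tau_1(f,g)=\nabla f\circ\nabla g,\qquad\tau_2(f,g)=\big(i(f_ug_v-g_uf_v)\big)_{u,v}^\perp .$$

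Neither changes when a constant is added to $f$ or to $g$. Define the seminorm

$$\|F\|_\star=\max_{l=1,2}\ \sup_{\|f\|_{\mathcal V},\|g\|_{\mathcal V}\le1}|\langle F,\tau_l(f,g)\rangle| .$$

It vanishes on every $i\nabla f$. For real $F$ it is at most $\max|F_{uv}|$.

The reason no spectral gap is needed is the identity

$$f_ug_v-g_uf_v=(g_u+g_v)(f_u-f_v)-(f_ug_u-f_vg_v),$$

a discrete form of the cancellation behind the inequality of Wente (1969). The last term is a gradient, so

$$\tau_2(f,g)=\big(i(g_u+g_v)(f_u-f_v)\big)_{u,v}^\perp .$$

Together with (13), this yields

$$\sum_j\|\tau_l(f,\zeta^j)\|^2\le8R_*\|f\|_{\mathcal V}^2,\qquad l=1,2. \tag{14}$$

The same bound holds with the arguments exchanged, because $\tau_1$ is symmetric and $\tau_2$ is antisymmetric. By (10), a standard normal vector $g_{\mathcal H}$ in $\mathcal H$ therefore satisfies

$$\mathbb E_q\|g_{\mathcal H}\|_\star\le C\sqrt{qR_*}. \tag{15}$$

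For a correlation matrix $U$, define

$$\mathcal D(U)=2\sum_{u\ne v}\hat\Gamma_{uv}^2(1-\operatorname{Re}U_{uv}).$$

**Lemma 6.** *For correlation matrices $U,U'$, for $f\in\mathcal V$ and for $F\in\mathcal H$:*

1. *$\|U-\mathbf 1\|^2\le\mathcal D(U)$, and $|U_{u1}-1|^2\le2R_*\mathcal D(U)$ for all $u$.*
2. *$\mathcal D(U\circ U')\le2\mathcal D(U)+2\mathcal D(U')$, and $\mathcal D(e^{i\nabla f})\le\|f\|_{\mathcal V}^2$.*
3. *$|\langle F^\perp,U-\mathbf 1\rangle|\le\|F\|_\star\,\mathcal D(U)$.*

*Proof.* Write $U$ as the Gram matrix of unit vectors $w_u$. Then

$$|U_{uv}-1|^2\le|w_u-w_v|^2=2(1-\operatorname{Re}U_{uv}).$$

This gives part 1, once (13) is applied to each real coordinate of $w_u-w_1$. Part 2 follows from the triangle inequality for the vectors $w_u\otimes w_u'$ and from $2(1-\cos x)\le x^2$.

For part 3, write the $j$th coordinate of $w_u$ as $g^j_u+if^j_u$. Then

$$(U-\mathbf 1)^\perp=\sum_j\Big(\tau_2(f^j,g^j)-\tfrac12\tau_1(f^j,f^j)-\tfrac12\tau_1(g^j,g^j)\Big),$$

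while $\mathcal D(U)=\sum_j(\|i\nabla f^j\|^2+\|i\nabla g^j\|^2)$. Subtract constants to place $f^j$ and $g^j$ in $\mathcal V$, and apply the definition of $\|F\|_\star$. ∎

The next lemma is deterministic. It compares one round of Step 2 with the local update $\phi\mapsto\phi+\Pi(M\circ e^{-i\nabla\phi})$.

**Lemma 7.** *Let (6) and (7) produce $\psi$ and $Q^+$ from $M\in\mathcal H$ and a correlation matrix $Q$. For $\phi\in\mathcal V$, put*

$$U=Q\circ e^{-i\nabla\phi},\qquad r^2=\mathcal D(U),\qquad\tilde M=M\circ e^{-i\nabla\phi},\qquad\psi^0=\Pi\tilde M .$$

*Suppose that $\delta\le1/2000$ and*

$$\|\psi^0\|_\infty\le\delta,\qquad\|\tilde M-\mathbf 1\|_\star\le2\delta,\qquad\|\Pi(\tilde M\circ(\bar U-\mathbf 1))\|_{\mathcal V}\le3r. \tag{16}$$

*Then $r_+^2=\mathcal D(Q^+\circ e^{-i\nabla(\phi+\psi^0)})$ satisfies $r_+\le r/e$.*

*Proof.* We have $M\circ\bar Q=\tilde M\circ\bar U$. So $\psi$ is the projection in $\mathcal V$ of $\Pi(\tilde M\circ\bar U)$ onto a convex set that contains $\psi^0$. Hence $\chi=\psi-\psi^0$ satisfies $\|\chi\|_{\mathcal V}\le3r$ and $\|\chi\|_\infty\le2\delta$.

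Let $P=e^{-i\nabla\chi}$ and $\nu=(\tilde M-\mathbf 1)^\perp$. Then

$$\tilde M-iU\circ\nabla\psi=P+\nu+E,\qquad E=(\mathbf 1-i\nabla\chi-P)-i(U-\mathbf 1)\circ\nabla\psi .$$

Since $|1-ix-e^{-ix}|\le x^2/2$, we have $\|E\|\le6\delta r+2\delta r=8\delta r$.

By (7), the matrix $U'=Q^+\circ e^{-i\nabla(\phi+\psi)}$ maximizes $\langle P+\nu+E,\cdot\rangle$ over correlation matrices. Also $r_+^2=\mathcal D(U'\circ\bar P)=2\langle P,P-U'\rangle$. Comparing $U'$ with $P$ gives

$$\tfrac12r_+^2\le\langle\nu,U'-\mathbf 1\rangle-\langle\nu,P-\mathbf 1\rangle+\langle E,U'-P\rangle .$$

By Lemma 6, $\mathcal D(P)\le9r^2$, $\mathcal D(U')\le2r_+^2+18r^2$ and $\|U'-P\|\le r_+$. Part 3 of that lemma now yields

$$\tfrac12r_+^2\le2\delta(2r_+^2+27r^2)+8\delta rr_+\le8\delta r_+^2+58\delta r^2 .$$

Thus $r_+^2\le232\delta r^2\le r^2/e^2$. ∎

### The noise in one batch

**Lemma 8.** *Fix $\phi\in\mathcal V$ and a correlation matrix $U$. Form $M$ from a new batch of $m$ frames, and put $\Xi=(M-a)\circ e^{-i\nabla\phi}$. Let $\Lambda'$ be the operator norm of the derivative of $\Pi\Xi\in\mathcal V$ with respect to the normal vector that generates the batch. Then*

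$$\mathbb E_q\|\Xi\|_\star\le C\mu,\qquad\mathbb E_q\|\Pi(\Xi\circ(\bar U-\mathbf 1))\|_{\mathcal V}\le C\mu\,\mathcal D(U)^{1/2},\qquad\mathbb E_q[\Lambda']\le C\sqrt{q/m}.$$

*Proof.* Let $\xi_t=e^{-i\phi}\tilde X_t$, and define $S$ as in Lemma 5. For $F\in\mathcal H$,

$$\langle\Xi,F\rangle=\sum_{u\ne v}(S-\mathbb ES)_{uv}\hat\Gamma_{uv}\bar F_{uv}. \tag{17}$$

*First bound.* Fix $l\in\{1,2\}$. Let $A_{uv}$ be the matrix, in the basis $(\zeta^j)$, of the bilinear form $\hat\Gamma_{uv}\overline{\tau_l(f,g)_{uv}}$. These matrices are all real or all imaginary, and $A_{vu}=\bar A_{uv}$. By (14), Lemma 5 applies with $\sigma^2=8R_*$.

To bound $\omega$, note that $\tau_l(f,g)_{uv}$ is a combination, with unimodular coefficients, of four of the terms

$$f_ug_u,\quad f_vg_v,\quad f_ug_v,\quad f_vg_u,\quad\vartheta_u(f,g),\quad\vartheta_v(f,g),$$

where $\vartheta(f,g)=\Pi\big(i(f_xg_y-g_xf_y)\big)_{x,y}$. The combination vanishes when $u=v$. Since $f_xg_y-g_xf_y=(f_x-f_y)g_y-(g_x-g_y)f_y$, two applications of (13) give $|\vartheta_u(f,g)|\le CR_*\|f\|_{\mathcal V}\|g\|_{\mathcal V}$.

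Each of the six terms is an inner product $(T_uf,T'_vg)$, for linear maps into a Euclidean space with $\max_u\|T_u\|_{op}\max_v\|T_v'\|_{op}\le CR_*$. For the terms with a single index, take one of the maps to be the identity. For $f_ug_v$, take the two evaluations. For $f_vg_u$, take $T_uf=f\otimes e_u$ and $T_v'g=e_v\otimes g$, where $e_u\in\mathcal V$ represents evaluation at $u$.

For any families $(f^u)$ and $(g^v)$ in $\mathcal V$, we then have

$$\Big|\sum_{u,v}\hat\Gamma_{uv}(T_uf^u,T'_vg^v)\Big|\le CR_*\|\hat\Gamma\|_{op}\Big(\sum_u\|f^u\|_{\mathcal V}^2\Big)^{1/2}\Big(\sum_v\|g^v\|_{\mathcal V}^2\Big)^{1/2}.$$

So we may take $\omega=CR_*$. Since $R_*\le m$, Lemma 5 gives the first bound.

*Second bound.* The coordinates of $\Pi(\Xi\circ(\bar U-\mathbf 1))$ are given by (17) with $F=(U-\mathbf 1)\circ i\nabla\zeta^j$. Apply Lemma 5 with the corresponding column vectors $A_{uv}$. Both $\sigma^2$ and $\omega^2$ may be taken to be

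$$\sum_{u,v}|A_{uv}|^2=\sum_j\|(U-\mathbf 1)\circ i\nabla\zeta^j\|^2\le CR_*\mathcal D(U).$$

*Third bound.* Put $B_f=i[f,\hat\Gamma]$, so that $\|B_f\|_F=\|f\|_{\mathcal V}$. By (17), the inner product of $\Pi\Xi$ with $f$ is $m^{-1}\sum_t\xi_t^*B_f\xi_t$ minus a constant. Thus $\Lambda'\le C\|\mathcal T\|_{op}/m$, where $\mathcal Tf=(B_f\xi_t)_{t\le m}$.

By (12), we may take the $\xi_t$ to be standard normal when bounding $\mathbb E_q\|\mathcal T\|_{op}$. The two quantities in (10) are then at most $Cm$ and $C\|\sum_jB_{\zeta^j}^2\|_{op}$. For a unit vector $y$, (13) gives

$$\sum_j|B_{\zeta^j}y|^2\le2\sum_j|\zeta^j\hat\Gamma y|^2+2\|\hat\Gamma\|_{op}^2\sum_j|\zeta^jy|^2\le CR_* .$$

Hence $\mathbb E_q\|\mathcal T\|_{op}\le C\sqrt{qm}$. ∎

### The local iteration

Let $\varsigma$ be the odd $C^1$ function that equals $\sin$ on $[-\delta,\delta]$ and is affine on each side of that interval. Define

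$$\Omega(\phi)=i\big(\nabla\phi-a\circ\varsigma(\nabla\phi)\big).$$

Since $|1-a_{uv}\varsigma'|\le C\delta^2$, the map $\Omega:\mathcal V\to\mathcal H$ is $C\delta^2$-Lipschitz. Using the batches of Step 2, set $\phi_0=0$ and

$$\Xi_k=(M_k-a)\circ e^{-i\nabla\phi_k},\qquad\phi_{k+1}=\Pi\Omega(\phi_k)+\Pi\Xi_k .$$

This sequence starts at the truth and is used only in the proof. Let $\Lambda_k$ be the operator norm of the derivative of $\phi_k\in\mathcal V$ with respect to all the underlying normal vectors.

**Lemma 9.** *For every $k\le J$, the variables $\phi_k$ and $\Omega(\phi_k)$ are centered, and*

$$\mathbb E_q[\Lambda_k]\le C\sqrt{q/m},\qquad\mathbb E_q\|\phi_k\|_\infty\le C\mu,\qquad\mathbb E_q\|\Omega(\phi_k)\|_\star\le C\mu .$$

*Proof.* Conjugating all the frames preserves their law. By induction, it changes the signs of $\phi_k$ and $\Omega(\phi_k)$. Both are therefore centered.

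The derivative of $\Pi\Xi_k$ with respect to $\phi_k$ is the bilinear form $-\langle\Xi_k,\tau_1(f,g)\rangle$. Hence, with $\Lambda_k'$ as in Lemma 8,

$$\Lambda_{k+1}\le(C\delta^2+\|\Xi_k\|_\star)\Lambda_k+\Lambda_k' .$$

Given the earlier batches, $\phi_k$ and $\Lambda_k$ are fixed, so Lemma 8 applies conditionally. It gives

$$\mathbb E_q[\Lambda_{k+1}]\le\tfrac12\mathbb E_q[\Lambda_k]+C\sqrt{q/m},$$

which proves the first bound.

By (13), the coordinates of a standard normal vector in $\mathcal V$ have variance at most $2R_*$. Its sup norm thus has $\mathbb E_q$ at most $C\sqrt{qR_*}$. The remaining two bounds follow from this fact, (15) and (12). ∎

*Proof of Theorem 2.* We first control the pilot and then analyze the scoring step.

*The pilot.* Put $U_k=Q_k\circ e^{-i\nabla\phi_k}$ and $r_k^2=\mathcal D(U_k)$. Both depend only on the batches before batch $k$. Let $\mathcal G$ be the event that, for all applicable $k\le J$,

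$$\max\big(\|\phi_k\|_\infty,\ \|\Omega(\phi_k)\|_\star,\ \|\Xi_k\|_\star\big)\le\delta/2,\qquad\|\Pi(\Xi_k\circ(\bar U_k-\mathbf 1))\|_{\mathcal V}\le r_k .$$

By Lemmas 8 and 9 and by (9), $\mathbb P(\mathcal G^c)\le(np)^{-9}$.

On $\mathcal G$ we have $\varsigma(\nabla\phi_k)=\sin\nabla\phi_k$, so that

$$M_k\circ e^{-i\nabla\phi_k}-\mathbf 1=(a\circ\cos\nabla\phi_k-\mathbf 1)-i\nabla\phi_k+\Omega(\phi_k)+\Xi_k .$$

This lets us verify the three conditions in (16) with $\phi=\phi_k$.

- Applying $\Pi$ shows that $\psi^0=\phi_{k+1}-\phi_k$, which has sup norm at most $\delta$.
- Applying $\|\cdot\|_\star$ gives at most $C\delta^2+\delta\le2\delta$.
- The entries of $a\circ e^{-i\nabla\phi_k}$ have modulus at most $2$, so the third quantity in (16) is at most $2r_k+r_k$.

Lemma 7 gives $r_{k+1}\le r_k/e$. Now $r_0^2\le Cp$, $R_*\le n$ and $J=10q$. By part 1 of Lemma 6, on $\mathcal G$,

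$$\max_u|\tilde z_u-e^{i(\phi_J)_u}|\le C\sqrt{np}\,e^{-J}\le(np)^{-9}. \tag{18}$$

*The scoring step.* Fix $u\ne v$, and write $\phi=\phi_J$, $w=e^{i\phi}$ and $A=\hat\Gamma^{-1}$. Let $f\in\mathcal V$ satisfy $\hat{\mathcal I}(g,f)=g_u-g_v$ for all $g\in\mathcal V$. Then $h_u-h_v=L_{\tilde z}(f)$, and

$$\hat V:=\hat{\mathcal I}(f,f)=(1+O(\delta^2))V_{uv}.$$

The Hermitian matrix $T=i[f,A]$ satisfies $\operatorname{tr}(T\hat\Gamma T\hat\Gamma)=\hat V$ and $\|T\|_F^2\le C\hat V$.

Let $\Delta=\phi_u-\phi_v+L_w(f)$. By (18), on $\mathcal G$,

$$|\hat z_u\bar{\hat z}_v-1|\le|\Delta|+2(np)^{-9}\big(1+\|T\|_F\|S\|_F\big). \tag{19}$$

Condition on Step 2. On $\mathcal G$, the conditional mean of $\Delta$ is

$$-\sum_{x\ne y}A_{xy}\hat\Gamma_{xy}(f_x-f_y)\big(\phi_x-\phi_y-a_{xy}\sin(\phi_x-\phi_y)\big)=-\langle\Omega(\phi),F\rangle,$$

where $F_{xy}=T_{xy}/\hat\Gamma_{xy}$ on the edges, so that $\|F\|\le\|T\|_F$. The matrix $F$ does not depend on Step 2. By Lemma 9 and the Gaussian Poincaré inequality,

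$$\mathbb E\langle\Omega(\phi),F\rangle^2\le C\delta^4\,\mathbb E[\Lambda_J^2]\,\|F\|^2\le\frac{C\delta^4q\hat V}m\le\frac{CV_{uv}}{qn}. \tag{20}$$

For the conditional variance, note that $-L_w(f)$ is the mean of $\xi_t^*T\xi_t$ over $n'\ge(1-11/q)n$ frames, where $\xi_t=e^{-i\phi}\tilde X_t$. By the Poincaré inequality, each term has variance at most $C\|T\|_F^2\le CV_{uv}$.

Under (G), this variance equals $\operatorname{tr}(T\Gamma'T\Gamma')$, where $\Gamma'$ is the covariance of $\xi_t$. On $\mathcal G$ we have $\|\phi\|_\infty\le\delta$, and hence $\Gamma'\preceq(1+C\delta)\hat\Gamma$. The variance of each term is then at most $(1+C\delta)V_{uv}$.

Combining these bounds with (20), we find that $\mathbb E[\Delta^2;\mathcal G]$ is at most $CV_{uv}/n$ in general, and at most $(1+C/q)V_{uv}/n$ under (G).

Finally, $\mathbb E\|S\|_F^2\le Cp^2$, the loss is at most $4$, and $V_{uv}\ge c$ by (3). So the last term in (19), the event $\mathcal G^c$ and the exceptional event of Step 1 together add at most $CV_{uv}/(qn)$. Both claims now follow, the first by (3). ∎

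*Proof of Corollary 3.* Let $P=\beta\beta^*/\|\beta\|^2$, and give $z$ the uniform prior. For any estimator, the posterior mean of $1-\ell$ is at most $\|\mathbb E[P\mid X_1,\dots,X_n]\|_F$. By Jensen's inequality and the proof of Theorem 1,

$$\mathbb E\,\ell\ge1-\Big(\sum_{u,v}\pi_u\pi_v\frac n{n+V_{uv}}\Big)^{1/2}\ge\frac12\sum_{u,v}\pi_u\pi_v\frac{V_{uv}}{n+V_{uv}}\ge\frac{G(b)}{n+V_*}.$$

For the upper bound, let $\theta'=\Psi(b_u\hat z_u)_u$. Then

$$\ell(\theta',\theta)=\frac12\sum_{u,v}\pi_u\pi_v|\hat z_u\bar{\hat z}_v-z_u\bar z_v|^2,\qquad\ell(\hat\theta_n,\theta')\le\sum_u\pi_u(\hat b_u/b_u-1)^2 .$$

Theorem 2 bounds the mean of the first expression. For the second,

$$\mathbb E(\hat b_u/b_u-1)^2\le\mathbb E(\hat b_u^2/b_u^2-1)^2\le\frac1{n\rho_u^2}.$$

Since $\sqrt\ell$ satisfies the triangle inequality, Minkowski's inequality completes the proof. ∎
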